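# Random Projection Neural Networks of Best Approximation: The exact convergence rate and the role of the weight range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random projection neural networks (RPNNs) on $[-1,1]$ with $N$ neurons, slopes uniform in $[-R,R]$ and centers uniform in the interval. Our activations include the logistic sigmoid, tanh, softplus, SiLU and arctan. Let $\pm i\tau$ be the nearest complex singularities of the activation. We prove that, for every non-constant analytic target, the best $L^p$ error is, with high probability,
$$R^{-(\pi\tau/2+o(1))\,N/R}$$
as $R\to\infty$ with $R\le N^a$, $a<1$. The lower bound holds for every non-constant integrable target. Convergence is exponential for fixed $R$, and at best algebraic when $R$ is proportional to $N$.

## 1. Introduction

Artificial neural networks are widely used as trial spaces in scientific computing. When the internal parameters are drawn at random and frozen, training becomes a linear problem, and the resulting RPNNs often reach the accuracy of spectral methods. Their main design parameter is the range $R$ of the internal weights, which is usually set by a rule of thumb or by numerical optimization [3].

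Mhaskar (1996) [10] proved geometric convergence for analytic targets using specially constructed internal parameters. Fabiani (2024) [4] stated that RPNNs of best approximation converge exponentially for smooth targets, for any family of independent neurons. That theorem gives no explicit rate and, as Section 3 shows, needs a hypothesis on the internal parameters. Ming and Yu (2025, 2026) [11, 12] established spectral upper bounds for random Fourier features, and lower bounds on the condition number for Fourier and tanh features. Fu and Wang (2026) [5] obtained optimal Sobolev rates, up to logarithms, for random sigmoidal features with a prescribed common slope. Bi and Deng (2026) [1] estimated condition numbers of deterministic networks.

The closest work on our class of activations is that of Li, Mao and Xu (2026) [8]. For activations with a conjugate pair of imaginary poles, they proved analytic rates on the sphere with an unspecified constant in the exponent. They observed that their bound is limited by the poles, and that a lower bound would be needed to establish genuine saturation.

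To our knowledge, no earlier result identifies the exponent for sigmoidal RPNNs, finds its dependence on $R$, or bounds the error from below for each individual target. We settle these questions for the one-dimensional model of [4].

### 1.1 Main contributions

The error is governed by the single number
$$\gamma=\frac{\pi\tau N}{2R}.$$
We prove the upper bound $(C/R)^{(1-\epsilon)\gamma}$ for analytic targets and the lower bound $c\,(CR)^{-(1+\epsilon)\gamma}$ for every non-constant target, uniformly for $1\le R\le N/(\log N)^K$. The lower bound cannot come from Kolmogorov widths, since it applies even to $f(x)=x$.

We also bound the external weights of every network in terms of its norm, with the same sharp exponent. Finally, we show that the function-agnostic selection of [4], with random centers, cannot converge faster than algebraically.

Our approach descends from the potential theory of rational approximation [15, 16] and from density arguments for sampling sets [14]. Those results do not apply directly, because a neuron may have infinitely many poles, all sharing one *real* coefficient. The main new ingredient is that two random real constraints force one complex zero (Lemma 4.2).

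### 1.2 Outline

Section 2 fixes the setting, and Section 3 reduces best approximation to two problems in complex analysis. Section 4 contains the main theorem. Section 5 draws its consequences for the choice of $R$, and Section 6 discusses its scope. Two proofs are deferred to the appendices.

## 2. Preliminaries on RPNNs and their poles

### 2.1 Activation functions and sampling

Let $I=[-1,1]$. An RPNN is a function
$$f_N(x)=w_0+\sum_{j=1}^N w_j\psi_j(x),\qquad \psi_j(x)=\psi(\alpha_j(x-c_j)),$$
with real external weights $w_j$. The slopes $\alpha_j\sim\mathcal U[-R,R]$ and centers $c_j\sim\mathcal U[-1,1]$ are independent. Throughout, $1\le R=O(N)$.

**Definition 2.1.** A real activation $\psi$ has *polar type $\tau$* if, for $m=0$ or $m=1$, the function $\varphi=\psi^{(m)}$ extends meromorphically to $\mathbb C$ and:

- its poles are simple and form a non-empty, uniformly separated set $\mathcal P\subset i\mathbb R$, with $\tau=\min_{t\in\mathcal P}|t|>0$;
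- $|\varphi(t)|\min(1,\operatorname{dist}(t,\mathcal P))\le C(1+|t|)^C$.

The logistic sigmoid, softplus and SiLU have $\tau=\pi$. For tanh and sech, $\tau=\pi/2$. For arctan and $1/(1+t^2)$, $\tau=1$.

Fix $\kappa\in(1,3/2]$ such that $\pm i\tau$ are the only poles of modulus at most $\kappa\tau$. The *primary* poles of $\psi_j^{(m)}$ are $z_j$ and $\bar z_j$, where
$$z_j=c_j+iy_j,\qquad y_j=\tau/|\alpha_j|.$$
Its other poles, called *secondary*, have the form $c_j+it$ with $|t|>\kappa y_j$. The residue $\varrho_j$ at $z_j$ depends only on $\alpha_j$, and $|\varrho_j|$ is a constant multiple of $|\alpha_j|^{m-1}$. Put $\omega_j=\varrho_j/|\varrho_j|$.

Let $\#S$ be the number of points $z_j$ in $S$. Its mean is $\mu(S)$, where
$$d\mu=\lambda\,\frac{dx\,dy}{y^2}\ \text{ on } I\times[h,\infty),\qquad h=\frac\tau R,\qquad \lambda=\frac{\tau N}{2R}=\frac\gamma\pi .$$

Constants $c,C>0$ never depend on $N$ or $R$, and $N$ is taken large. An event is *typical* if its probability is at least $1-N^{-6}$.

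For fixed $\eta>0$, typically every disc $D\subset\{|z|\le N^{11}\}$ satisfies
$$|\#D-\mu(D)|\le\eta\mu(D)+C\log N. \tag{1}$$
For discs with center and radius on a grid of mesh $N^{-20}$, this is Bernstein's inequality with a union bound. Other discs follow by inclusion, because $\mu$ has density $O(N^2)$.

### 2.2 Tools from potential theory

For $z=x+iy\notin I$, put
$$d(z)=\operatorname{dist}(z,I),\qquad \vartheta(z)=\arg\frac{z-1}{z+1}\in(-\pi,\pi),\qquad g(z)=\log\big|z+\sqrt{z^2-1}\big|>0 .$$
The functions $\vartheta$ and $g$ are harmonic, and $d$ is locally $C^{1,1}$ with $|\nabla^2d|\le1/d$. Direct computation gives
$$\Delta\log d=-\frac{\mathbf 1_{|x|<1}}{d^2},\quad |\nabla\vartheta|=\frac2{|z^2-1|}\le\frac2d,\quad \Delta\vartheta^2=\frac8{|z^2-1|^2},\quad |\nabla g|=|z^2-1|^{-1/2}. \tag{2}$$
On the half-strip $|x|\le1$, $y>0$, we also have $\partial_y\vartheta^2\le0$ and $\partial_yg\ge|\nabla g|/\sqrt2$.

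Given a point $z_*$, let $D_t$ be the disc of radius $t$ about it, and let $\langle U\rangle$ be the mean of $U$ over $\partial D_r$. The formulas of Green and Jensen read
$$\langle U\rangle-U(z_*)=\frac1{2\pi}\int_{D_r}\log\frac r{|z-z_*|}\,\Delta U,\qquad \langle\log|H|\rangle-\log|H(z_*)|=Z(H). \tag{3}$$
Here $H$ is holomorphic and $Z(H)=\sum\log(r/|\zeta-z_*|)$, summed over its zeros in $D_r$. We also write
$$\mathcal J=\int_{D_r}\log\frac r{|z-z_*|}\,d\mu=\int_0^r\mu(D_t)\,\frac{dt}t .$$

The following form of the two-constants theorem is standard.

**Lemma 2.2.** For $s>0$ there is $\chi\in(0,1)$ with the following property. Let $u$ be holomorphic with $|u|\le1$ in the unit disc, and let $|u|\le\eta\le1$ on a subset of $[-\frac12,\frac12]$ of measure $s$. Then $|u|\le\eta^\chi$ on $|z|\le\frac34$.

*Proof.* For $|z|\le\frac34$, the Green and Poisson kernels of the disc satisfy $\int_{-1/2}^{1/2}V\,dx\le CV(z)$, uniformly in their poles. By the Riesz representation, so does the non-negative superharmonic function $V=-\log|u|$. ∎

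## 3. Best approximation with RPNNs

Define
$$E_p(f)=\min_{\boldsymbol w}\|f-f_N\|_{L^p(I)},\qquad \operatorname{osc}f=\min_{t\in\mathbb R}\|f-t\|_{L^1(I)} .$$
Since $E_1\le2E_p\le4E_\infty$, it suffices to bound $E_\infty$ from above and $E_1$ from below. Let $\mathcal H_\delta$ be the set of functions that are real on $I$, and holomorphic with modulus at most $1$ on $\{d<\delta\}$.

Some hypothesis on the internal parameters is necessary. With the logistic sigmoid, distinct positive slopes and all centers at $0$, every network is a constant plus an odd function. Such networks cannot approximate $x^2$, so the main theorem of [4] fails in its stated generality.

### 3.1 Duality

By the Hahn–Banach theorem, $E_\infty(f)=\max\int f\,d\nu$ over real measures $\nu$ on $I$ with $\|\nu\|\le1$ that annihilate all networks.

Given such a $\nu$, put $\nu_0=\nu$ if $m=0$, and $d\nu_0=\nu((x,1])\,dx$ if $m=1$. Since $\nu(I)=0$, we have $\int u\,d\nu=\int u^{(m)}d\nu_0$ for smooth $u$. Define
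$$F(z)=\int\frac{d\nu_0(x)}{z-x},\qquad M(t)=\max_{d=t}|F|=\max_{d\ge t}|F|\le\frac2t .$$
For $f\in\mathcal H_\delta$ with $\delta\le1$, Cauchy's formula on $\{d=\delta/2\}$ gives
$$\Big|\int f\,d\nu\Big|\le C\delta^{-1}M(\delta/2). \tag{4}$$

The integral of $\psi_j^{(m)}F$ over a contour close to $I$ vanishes. Moving this contour to $\{d=\kappa y_j\}$ crosses only the two primary poles, whose residues sum to $2\operatorname{Re}(\varrho_jF(z_j))$. Hence
$$|\operatorname{Re}(\omega_jF(z_j))|\le N^CM(\kappa y_j)\qquad\text{if }y_j\le5. \tag{5}$$

### 3.2 Resampling

Call a family of neurons *$\Gamma$-stable*, with $\Gamma\ge1$, if every network $v$ built from it satisfies $\max_{j\ge1}|w_j|\le\Gamma\|v\|_1$.

**Lemma 3.1.** Suppose $N+1$ random neurons are $\Gamma$-stable with probability at least $1-q$. Then, for each $f\in L^1(I)$,
$$E_1(f)\ge N^{-C}\Gamma^{-1}\operatorname{osc}f$$
with probability at least $1-N\sqrt q$. If the hypothesis holds for $2N$ neurons instead, the probability is at least $1-\sqrt q$.

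*Proof.* Normalize $\operatorname{osc}f=1$. Since $\|\psi_j\|_1\le N^C$, a network within $1/2$ of $f$ has $|w_j|>N^{-C_1}$ for some $j\ge1$. Put $t=N^{-C_1}/(2\Gamma)$. Let $\mathcal E_j$ be the event that some network has $\|f-f_N\|_1<t$ and $|w_j|>N^{-C_1}$.

Resample neuron $j$, and let $\mathcal E_j'$ be the corresponding event. Conditioning on the other neurons and using Cauchy–Schwarz gives $\mathbb P(\mathcal E_j\cap\mathcal E_j')\ge\mathbb P(\mathcal E_j)^2$.

On $\mathcal E_j\cap\mathcal E_j'$, the difference of the two approximants uses $N+1$ independent neurons. It has norm below $2t$ and a weight above $N^{-C_1}$, which violates stability. Thus $\mathbb P(\mathcal E_j)\le\sqrt q$, and we sum over $j$.

For the second claim, apply the same argument to $\bigcup_j\mathcal E_j$, resampling all neurons. ∎

## 4. Main result: The exact convergence rate

**Theorem 4.1.** Let $\psi$ have polar type $\tau$, and let $0<\epsilon<1/2$. There is $K=K(\psi,\epsilon)$ such that the following hold for $N\ge K$ and $1\le R\le N/(\log N)^K$, with $\gamma=\pi\tau N/(2R)$.

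**(a)** With probability at least $1-1/N$, for all $\delta\in(0,1]$ and all $f\in\mathcal H_\delta$,
$$E_\infty(f)\le\min\Big\{\Big(\frac K{\delta R}\Big)^{(1-\epsilon)\gamma},\ C_\delta e^{-c_\delta\gamma}\Big\}.$$

**(b)** For each $f\in L^1(I)$, with probability at least $1-1/N$,
$$E_1(f)\ge(KR)^{-(1+\epsilon)\gamma}\operatorname{osc}f .$$

For each bound, we compare the logarithm of the modulus of a function with an explicit barrier, and examine a point where the two touch. Both comparisons rest on the next lemma.

### 4.1 Two real constraints force one zero

For a large constant $A\ge8$, put $n=\lambda^{1/A}$. We take $K>3A$, so that $n\ge\log^3N$. For a point $z_*$ with $\operatorname{Im}z_*\ge0$ and $d_*=d(z_*)\in(0,4]$, put
$$r=d_*\sqrt{n/\lambda}. \tag{6}$$
Then $\mu(D_t)\le Cnt^2/r^2$ for $t\le2r$, and $\mathcal J\le Cn$.

**Lemma 4.2.** Fix $\eta>0$ and $B\ge1$. If $A$ is large enough, then typically the following holds for all such $z_*$.

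Let $\xi\in\mathbb C$ satisfy $\lambda/B\le d_*|\operatorname{Re}\xi|$ and $d_*|\xi|\le B\lambda$. Let $H\not\equiv0$ be holomorphic in $D_{2r}$, with $|H|\le e^{n^2}|H(z_*)|$ on $D_r$. Suppose that one of the following holds for all $z_j\in D_r$:

1. $|\operatorname{Re}(\omega_je^{i\xi z_j}H(z_j))|\le e^{-n^3}|e^{i\xi z_j}H(z_*)|$;
2. $e^{i\xi z_j}H(z_j)\in\omega_jP'(z_j)\,\mathbb R$, where $P(z)=\prod_{z_l\in D_{2r}}(z-z_l)$.

Then $Z(H)\ge\frac12\mathcal J-\eta n$.

The proof is in Appendix A. In both applications, $\eta$ and $B$ depend only on $\psi$ and $\epsilon$, and are chosen before $A$.

### 4.2 The upper bound

We first use the neurons with small slopes. Extracting monomials by differentiation in the slope goes back to [7, 10], and the probabilistic step is a sample compression argument [9].

**Lemma 4.3.** There is $c_0=c_0(\psi)>0$ such that, typically, every $F$ of Section 3.1 satisfies $M(4)\le e^{-c_0\lambda}M(1)$.

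*Proof.* Rescale so that $M(1)=1$. Integration over $|z|=2$ shows that the moments $m_i=\int x^i\,d\nu_0$ satisfy $|m_i|\le2^{i+1}$. With $\alpha_0=\min(1,\tau/16)$, it also shows that
$$\Phi(\alpha,t)=\int\varphi(\alpha(x-t))\,d\nu_0(x)$$
is holomorphic and bounded by $C$ for $|\alpha|<2\alpha_0$, $|t|<2$.

Condition on which pairs $\boldsymbol p_j=(\alpha_j,c_j)$ lie in $\Pi=[-\alpha_0,\alpha_0]\times I$. Except with probability $e^{-c\lambda}$, there are $N_0\ge c\lambda$ of them. They are independent and uniform in $\Pi$, and $\Phi$ vanishes at them.

Put $k=\lfloor N_0/2\rfloor$. For $\boldsymbol p=(\alpha,t)\in\Pi$, let $\boldsymbol u(\boldsymbol p)\in\mathbb R^k$ list the first $k$ Taylor coefficients of $x\mapsto\varphi(\alpha(x-t))$. This function is holomorphic and bounded on $|x|\le4$, so
$$\Phi(\boldsymbol p)=\sum_{i<k}u_i(\boldsymbol p)\,m_i+O(2^{-k}).$$

For a set $S$ of at most $k$ of these indices, define
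$$\Pi_S=\Big\{\boldsymbol p\in\Pi:\ \boldsymbol u(\boldsymbol p)=\sum_{j\in S}b_j\boldsymbol u(\boldsymbol p_j)\text{ for some }|b_j|\le1\Big\}.$$
On $\Pi_S$ we have $|\Phi|\le Ck2^{-k}$. Choose $S$ to index a basis of maximal volume for the span of the sampled vectors. By Cramer's rule, $\Pi_S$ contains all $N_0$ points.

The probability that some $\Pi_S$ of relative area at most $1/16$ contains all the points is at most $2^{N_0}16^{-N_0/2}=2^{-N_0}$. Outside this event, $|\Phi|\le e^{-c\lambda}$ on a set of relative area $1/16$. Fubini's theorem and Lemma 2.2, applied in $t$ and then in $\alpha$, give $|\Phi|\le e^{-c_1\lambda}$ for complex $|\alpha|\le\alpha_0$, $|t|\le1$.

Let $\varrho$ be the residue of $\varphi$ at $i\tau$. The Taylor coefficients of $\varphi$ are
$$s_l=-2\operatorname{Re}\big(\varrho(i\tau)^{-l-1}\big)+o(\tau^{-l}).$$
Of any two consecutive large indices, one therefore has $|s_l|\ge c\tau^{-l}$. Choose such an $l$ near $c_2\lambda$, with $c_2$ small.

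The coefficient of $\alpha^lt^{l-i}$ in $\Phi$ is $\pm s_l\binom li m_i$. Cauchy's estimate gives $|m_i|\le e^{-c_1\lambda/2}$ for $i\le l$. Summing the Laurent series of $F$ yields $M(4)\le e^{-c_1\lambda/2}+2^{-l}$. ∎

*Proof of Theorem 4.1(a).* We have $M(4)\le2e^{-c_0\lambda}$ and $M(\delta/4)\le8/\delta$. The two-constants theorem on $\{\delta/4<d<4\}$ and (4) give the second bound.

The first bound is trivial for $\delta<2h$, provided $K\ge2\tau$. Assume therefore that $2h\le\delta\le1$ and $F\not\equiv0$.

*Step 1: the barrier.* Put $s=\min(\epsilon,c_0/10)$ and $b=s\log\kappa/50$. Choose a smooth concave function $u$ with $u(0)=0$, $u'=s$ on $[0,\infty)$, $u'=1-\epsilon$ near $-\infty$, and $|u''|\le b/25$. On $\Omega=\{h\le d\le8\}$ let
$$U=\gamma\,[\,u(\log d)+b\vartheta^2\,].$$
Then $|\nabla U|\le C\lambda/d$ and $|\nabla^2U|\le C\lambda/d^2$.

The Laplacian of $u(\log d)$ is $(u''-u')/d^2$ for $|x|<1$, and $u''/d^2$ for $|x|>1$. In the latter region $|z^2-1|\le10d$. By (2),
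$$\Delta U\ge\gamma\,\big(-\mathbf 1_{|x|<1}+b/25\big)/d^2. \tag{7}$$

Let $z_*$ maximize $\Psi=\log|F|+U$ on $\Omega$. By symmetry we may take $\operatorname{Im}z_*\ge0$. The oscillation of $U$ on $\{1\le d\le8\}$ is at most $\gamma(s\log8+b\pi^2)<c_0\lambda$. Lemma 4.3 therefore forces $d_*<4$.

*Step 2: the maximum has $d_*\le2h$.* Suppose not, and define $r$ by (6). We claim that
$$Z(F)\ge\tfrac12\mathcal J-\eta n. \tag{8}$$
This is trivial if $D_r$ misses the half-strip. Otherwise $\partial_yU\ge\gamma(s-4\pi b)/d$ at some point of $D_r$, and hence $\partial_yU(z_*)\ge c\lambda/d_*$. Put
$$\xi=(\partial_yU+i\partial_xU)(z_*),\qquad H=e^{-i\xi z}F .$$
The maximality of $z_*$ and Taylor's formula for $U$ give $|H|\le e^{Cn}|H(z_*)|$ on $D_r$.

For $z_j\in D_r$ we have $y_j/d_*=1+o(1)$. Thus, on $\{d=\kappa y_j\}$,
$$U-U(z_*)\ge\gamma\big(s\log(\kappa y_j/d_*)-b\pi^2\big)\ge c\lambda .$$
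Hence $M(\kappa y_j)\le e^{-c\lambda}|F(z_*)|$. The quantities $\log N$, $n^3$ and $|\xi|r$ are all $o(\lambda)$, so (5) implies condition 1 of Lemma 4.2. This proves (8).

Since $\gamma=\pi\lambda$, (3) and (7) give $\langle U\rangle-U(z_*)\ge-\frac12\mathcal J+cn$. Adding (8), we get $\langle\Psi\rangle-\Psi(z_*)\ge(c-\eta)n$. For small $\eta$ this contradicts maximality.

*Step 3: conclusion.* We now have $\Psi\le\log(2/h)+\gamma u(\log2h)+C\lambda$ on $\Omega$. Since $u(t)=(1-\epsilon)t+O(1)$ for $t\le0$,
$$M(\delta/2)\le e^{C\lambda}(h/\delta)^{(1-\epsilon)\gamma}.$$
Inserting this in (4) and enlarging $K$ proves (a). ∎

### 4.3 The lower bound

Part (b) follows from Lemma 3.1 and the next lemma, applied to $N+1$ neurons, after enlarging $K$.

**Lemma 4.4.** In the range of Theorem 4.1, with probability at least $1-N^{-5}$, the neurons are $\Gamma$-stable with $\Gamma=e^{C\lambda}R^{(1+\epsilon)\gamma}$.

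*Proof.* Typically the centers are $N^{-8}$-separated and all $|\alpha_j|\ge N^{-8}$. Assume this, together with (1) and the conclusion of Lemma 4.2. With $\rho=N^{-9}$, the set $\mathcal Z$ of all poles of all neurons is $3\rho$-separated, and $|z_j|\le N^9$.

For a meromorphic function $G$ with simple poles in $\mathcal Z$, define
$$G^*(z)=|G(z)|\min\big(1,\operatorname{dist}(z,\mathcal Z)/\rho\big),$$
extended by continuity. Let $v$ be a network with some $w_j\neq0$, $j\ge1$, and take $G=v^{(m)}$. Then $\rho\,G^*(z_j)=|w_j\varrho_j|$.

*Step 1: the barrier.* For a constant $L\ge1$ to be chosen, put
$$U=\gamma\big[(1+\epsilon)\min(\log d,1)-\vartheta^2-Le^{-g}\big]+(\log N)^5\big[g+\log(1+g)\big].$$
Every term is superharmonic off $I$, and non-decreasing in $y$ on the half-strip. In the following two displays, the bound on $\partial_yU$ is asserted only on the half-strip.

For $d\le2$, (2) gives
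$$-\Delta U\ge\gamma\,\frac{\mathbf 1_{|x|<1}+c}{d^2},\qquad \partial_yU\ge\frac\gamma d,\qquad d|\nabla U|+d^2|\nabla^2U|\le C_L\lambda. \tag{9}$$
For $1/3\le d\le N^{11}$ we have $e^{-g}\asymp|\nabla g|\asymp1/d$. With $\Theta(d)=L\lambda/d+\log^5N$, it follows that
$$-\Delta U\ge c\,\frac{L\lambda/d+\log^3N}{d^2},\qquad \partial_yU\ge\frac{c\,\Theta(d)}d,\qquad |\nabla U|\le\frac{C\,\Theta(d)}d, \tag{10}$$
with constants independent of $L$.

Let $h_0=\min(h,1)/8$, and consider $\Psi=\log G^*-U$ on $\{d\ge h_0\}$. By Definition 2.1,
$$G^*(z)\le N^C(1+|z|)^C\max_{z'\in\{2,z_1,\dots,z_N\}}G^*(z').$$
For these $z'$ and $|z|\ge N^{10}$, we have $U(z)-U(z')\ge c\log^5N\log|z|$. Thus $\Psi$ attains its maximum at a point $z_*$ with $|z_*|\le N^{10}$ and $\operatorname{Im}z_*\ge0$. Rescale $v$ so that $\Psi(z_*)=0$.

We show that $d_*\le2h_0$. Suppose not. In the *near case* $d_*\le1$, define $r$ by (6) and put $\Theta_*=\lambda$. In the *far case* $d_*>1$, put $r=\theta d_*$ for a small constant $\theta\le1/4$, and $\Theta_*=\Theta(d_*)$.

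*Step 2: removing the secondary poles.* Let $\zeta=c_j+it\in D_{2r}$ be a secondary pole. Since $y_j\le t/\kappa$, (9) and (10) give
$$|\operatorname{Res}_\zeta G|\le N^Ce^{U(z_j)}\le N^Ce^{U(c_j+it/\kappa)}\le N^Ce^{U(\zeta)-c\Theta_*}.$$
There are at most $N^C$ such poles. The oscillation of $U$ on $D_{2r}$ is $o(\lambda)$ in the near case, and at most $C\theta\Theta_*$ in the far case.

Fix $\theta$ small, independently of $L$. Then the sum $T$ of the principal parts at these poles satisfies $T^*\le\frac12e^U$ on $D_{2r}$. Therefore $G_1=G-T$ satisfies
$$G_1^*\le2e^U\ \text{ on }D_{2r},\qquad G_1^*(z_*)\ge\tfrac12e^{U(z_*)}. \tag{11}$$

*Step 3: Jensen's formula.* With $P=\prod_{z_l\in D_{2r}}(z-z_l)$, the function $PG_1$ is holomorphic in $D_{2r}$. By (11),
$$|(PG_1)(z_*)|\ge\tfrac12e^{U(z_*)}\prod_{z_l\in D_{2r}}\max(|z_l-z_*|,\rho). \tag{12}$$
Also $\langle\log|G_1|\rangle\le\langle U\rangle+C$. Indeed, $O(r/\rho)$ poles lie within $\rho$ of $\partial D_r$, and each adds $O(\rho)$ to the line integral. Since $\langle\log|z-z_l|\rangle=\log\max(|z_l-z_*|,r)$, (3) and (1) give
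$$\begin{aligned}U(z_*)-\langle U\rangle&\le C+\int_\rho^r\#D_t\,\frac{dt}t-Z(PG_1)\\&\le(1+\eta)\mathcal J+C\log^2N-Z(PG_1).\end{aligned} \tag{13}$$

In the far case, $\mu(D_t)\le C\lambda t/d_*^2$, so $\mathcal J\le C\lambda/d_*$. By (10), the left side of (13) is at least $c\theta^2(L\lambda/d_*+\log^3N)$. Fixing $L$ large gives a contradiction.

In the near case, we claim that $Z(PG_1)\ge\frac12\mathcal J-\eta n$. We may assume that $D_r$ meets the half-strip. Put
$$\xi=-(\partial_yU+i\partial_xU)(z_*),\qquad H=e^{-i\xi z}PG_1 .$$
By (9), $\xi$ is admissible in Lemma 4.2. At points of $D_{2r}$ at distance at least $\rho$ from $\mathcal Z$, (11) and (12) give
$$|H|\le e^{Cn}(4r/\rho)^{\deg P}|H(z_*)|\le e^{n^2}|H(z_*)|,$$
because $\deg P\le Cn$. The maximum principle on the discs of radius $\rho$ extends this bound to $D_r$. Condition 2 holds because $e^{i\xi z_j}H(z_j)=w_j\varrho_jP'(z_j)$ and $w_j$ is real. This proves the claim.

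The right side of (13) is then at most $\frac12\mathcal J+C\eta n+C\log^2N$. By (9), the left side is at least $\frac12\mathcal J+cn$. For small $\eta$ this is again a contradiction.

*Step 4: returning to the interval.* We have shown that $h_0\le d_*\le2h_0$. The maximum principle gives $|G|\le e^{C\lambda}|G(z_*)|$ on $\{d\le4h_0\}$.

Let $x_*\in I$ be the point nearest to $z_*$. By Markov's inequality, $|v|\le\|v\|_1/h_0$ on a subset of $[x_*-2h_0,x_*+2h_0]$ of measure at least $h_0$. Hence, on the disc of radius $4h_0$ about $x_*$,
$$|v|\le S:=\|v\|_1/h_0+e^{C\lambda}|G(z_*)|.$$
Lemma 2.2 and Cauchy's estimate give
$$|G(z_*)|\le h_0^{-1}\big(\|v\|_1/h_0\big)^\chi S^{1-\chi}, \tag{14}$$
so $|G(z_*)|\le e^{C\lambda}\|v\|_1$. Finally,
$$|w_j|\le N^Ce^{U(z_j)-U(z_*)}|G(z_*)|\le e^{C\lambda}R^{(1+\epsilon)\gamma}\|v\|_1 .\qquad ∎$$

For large $R$, the exponent $\gamma$ in Lemma 4.4 cannot be replaced by a smaller multiple of $\gamma$, since Lemma 3.1 would then contradict (a).

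Part (a) also covers less smooth targets: on its event, $E_\infty(f)\le C_kN^{-k}\|f\|_{C^k}$. By Jackson's theorem, $f$ is within this distance of a trigonometric polynomial of degree at most $c'N$, which is bounded by $C_k\|f\|_{C^k}e^{c'N\delta}$ on $\{d<\delta\}$. Take $\delta=\min(1,eK/R)$ and $c'$ small. Then (a) approximates that polynomial within $C_k\|f\|_{C^k}e^{-c\gamma}$.

## 5. On the selection of the weight range

### 5.1 Fixed and sublinear ranges

Theorem 4.1, with $\epsilon$ fixed or tending slowly to zero, gives the following.

**Corollary 5.1.** Let $f$ be non-constant and real analytic on $I$, and let $1\le p\le\infty$. For large $N$, with probability at least $1-2/N$:

1. If $R\ge1$ is fixed, then $e^{-CN}\le E_p(f)\le e^{-cN}$, with constants depending on $R$ and $f$.
2. If $R\to\infty$ and $\log(N/R)/\log\log N\to\infty$, then
$$\log\frac1{E_p(f)}=(1+o(1))\,\frac{\pi\tau}2\,\frac{N\log R}R .$$

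For example, logistic neurons with $R=N^a$, $0<a<1$, give
$$\log(1/E_p)\sim\frac{\pi^2a}2\,N^{1-a}\log N.$$
The leading term does not depend on the target, so the saturation is caused by the poles of the activation.

### 5.2 Ranges proportional to the width

The function-agnostic selection of [4] takes $R=20+0.45N$ on $I$. This lies outside Theorem 4.1, and Appendix B treats it separately.

**Theorem 5.2.** Let $\psi$ have polar type $\tau$, let $R\asymp N$, and let $q\in(0,1)$. There is $C$ such that, for large $N$ and each $f\in L^1(I)$, with probability at least $1-q$,
$$E_1(f)\ge N^{-C}\operatorname{osc}f .$$

The second case study of [4] reports a transition to high-order algebraic convergence, and suggests ill-conditioning as the cause. Theorem 5.2 shows that, with random centers, an algebraic barrier is already present in exact arithmetic.

## 6. Discussion

Exponential convergence of RPNNs depends on how the internal weights are scaled. A fixed range gives it, while a growing range reduces the exponent to $(\pi\tau/2)N\log R/R$. These statements are asymptotic and do not exclude benefits from large slopes at moderate $N$ or in finite precision. Indeed, for large $R$ the weight bound of Lemma 4.4 improves as $R$ grows.

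Our results concern one input dimension and uniform sampling, and do not cover entire activations. For fixed $R$ we determine only the order of the exponent. For $R\asymp N$ we prove the algebraic barrier but do not identify its order.

## Appendix A. Proof of the zero-counting lemma

The proof balances the size of a net against a small-ball probability, as in the invertibility theory of random matrices [13]. Constants may depend on $\eta$ and $B$, but not on $A$. Put $\sigma=\lambda^{-1/8}=n^{-A/8}$.

It suffices to find at least $\frac12\mu(D_t)-\eta n$ zeros in $D_t$ for each $t\le r$. Indeed, since $\mu(D_t)\le Cnt^2/r^2$, integration against $dt/t$ then proves Lemma 4.2 with $C\eta\log(1/\eta)$ in place of a small $\eta$. We may assume $\mu(D_t)>2\eta n$, so that $t\ge cr$ and $d_*\ge h/2$.

*Step 1: discretization.* Round $\xi$ to $\pi\mathbb Z[i]$, and multiply $H$ by the compensating exponential. This changes the inequalities in the hypotheses by factors of at most $2$.

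Choose a disc $\mathcal D\subset D_t$ whose center and radius lie on a grid of mesh $N^{-3}$ and are within $4N^{-3}$ of $z_*$ and $t$. Only $N^C$ pairs $(\mathcal D,\xi)$ can arise. It is therefore enough to bound the failure probability for one fixed pair by $Ce^{-n^{3/4}}$.

We describe positions in coordinates in which $\mathcal D$ is the unit disc. Then $D_{2r}\subset\{|z|\le C_1\}$, and $\mu$ has density at most $Cn$ on $\{|z|\le C_1+2\}$.

*Step 2: independent phases.* In the original coordinates, divide $I$ into cells of length $2\pi/|\operatorname{Re}\xi|$. Condition on all slopes and on the cell containing each $c_j$. The phases $c_j\operatorname{Re}\xi$ modulo $2\pi$ remain independent and uniform.

Let $\hat z_j$ be obtained from $z_j$ by moving $c_j$ to the left end of its cell. In the new coordinates, $|z_j-\hat z_j|\le C/\sqrt{n\lambda}\le\sigma^4$. For a small constant $\eta'$, define
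$$J_1=\{j:|\hat z_j|\le C_1+1\},\qquad J_0=\{j:|\hat z_j|\le1-\eta',\ |\hat z_j-\hat z_l|\ge1/n\text{ for all }l\ne j\}.$$
These sets are determined by the conditioning. Except with probability $Ce^{-n^{3/4}}$,
$$|J_1|\le Cn,\qquad |J_0|\ge\mu(\mathcal D)-\eta n/2. \tag{15}$$

Apart from the separation requirement, (15) follows from Chernoff's bound. For the separation, reveal the points one at a time. Call a point of $2\mathcal D$ *crowded* if it is within $2/n$ of an earlier point of $2\mathcal D$. While $2\mathcal D$ holds at most $Cn$ points, the next point is crowded with probability at most $C/N$.

There are thus at most $n^{3/4}$ crowded points, except with the stated probability. The other points of $2\mathcal D$ are $2/n$-separated. Hence only $O(n^{3/4})$ indices are lost to the separation requirement. From now on assume (15).

*Step 3: a net.* Suppose that $H$ has zeros $\zeta_1,\dots,\zeta_k$ in $\mathcal D$, with $2k\le|J_0|-\eta n$. Scale $H$ by a positive constant so that $\sup_{\mathcal D}|H|=1$.

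Dividing $H$ by its Blaschke product leaves a zero-free function of modulus at most $1$, whose modulus at $z_*$ is at least $e^{-2n^2}$. The inequalities of Harnack and Carathéodory then give
$$H=e^S\prod_{i=1}^k(z-\zeta_i),$$
where all Taylor coefficients of $S$ are $O(n^2)$. We encode $H$ by a *pattern* with four parts.

- Truncate $S$ at degree $\sqrt n$ and round its coefficients to $(\sigma/n)\mathbb Z[i]$. The result $\tilde S$ satisfies $|S(z_j)-\tilde S(\hat z_j)|\le C\sigma$ for $j\in J_0$. There are at most $e^n$ possibilities.
- If a zero lies within $\sigma^2$ of some $\hat z_j$ with $j\in J_0$, round it to $\hat z_j$ and discard the index $j$. Let $k_0$ be the number of such zeros. Each has at most $Cn$ possibilities.
- Round every other zero with error at most $\sigma$ times its distance to $\{\hat z_j:j\in J_0\}$. It suffices to place $C\sigma^{-2}$ net points in each dyadic annulus about each $\hat z_j$. Each such zero has at most $Cn\sigma^{-2}\log(1/\sigma)\le n^2\sigma^{-2}$ possibilities.
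- Record $k$, $k_0$, which of the two conditions holds, and the subset of $J_1$ defining $P$. There are at most $e^{Cn}$ possibilities.

*Step 4: the union bound.* Let $j\in J_0$ be an index that was not discarded. Rounding changes each $\arg(z_j-\zeta_i)$ and each $\arg(z_j-z_l)$ by $O(\sigma)$. The pattern therefore determines $\arg H(z_j)$ and $\arg P'(z_j)$ within $Cn\sigma$. Moreover,
$$|H(z_j)|\ge e^{-Cn^2}(\sigma^2/2)^k\ge e^{-n^3/2}.$$
Either condition of the lemma thus confines the phase $c_j\operatorname{Re}\xi$, modulo $\pi$, to an interval of length $Cn\sigma$. This interval depends only on the pattern and the conditioning.

A given pattern is consequently compatible with the phases with probability at most $(Cn\sigma)^{|J_0|-k_0}$. Summing over patterns gives at most
$$n^{Cn}\max_{k,k_0}\sigma^{|J_0|-k_0-2(k-k_0)}\le n^{Cn}\sigma^{\eta n}=n^{(C-A\eta/8)n}\le e^{-n}$$
for large $A$. Outside this event, every admissible $H$ has more than $(|J_0|-\eta n)/2\ge\frac12\mu(D_t)-\eta n$ zeros in $D_t$. ∎

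## Appendix B. Proof of the algebraic barrier

By Lemma 3.1, it suffices to show that $2N$ neurons are $N^C$-stable with probability at least $1-q^2$. Here $\lambda=O(1)$, so local counts do not concentrate. We average their effect along an auxiliary Markov chain.

Enlarge the sample to a Poisson number of neurons with mean $4N$. With probability $1-o(1)$, this number lies between $2N$ and $8N$. The $z_j$ now form a Poisson process of intensity $4\mu$. Fix $Y\ge1$ so that all $y_j\le Y$ with probability at least $1-q^2/2$.

Keep the notation $v$, $G$, $h_0$ of Lemma 4.4. Let $\theta$ be small, depending on $Y$ and $\psi$. Constants may depend on $Y$, and also on $\theta$ except where $\theta$ is displayed.

*Step 1: local costs.* Partition $\mathbb C\setminus I$ into dyadic squares $Q$ with centers $z_Q$ and sides comparable to $\theta^3d_Q$, where $d_Q=d(z_Q)$. Keep the $O(N)$ squares with $h_0/2\le d_Q\le40Y$. Call $Q$ *low* if $d_Q\le h_0$, *high* if $d_Q\ge20Y$, and *ordinary* otherwise.

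Put $r=\theta d_Q$, let $\zeta_1,\dots,\zeta_k$ be the primary poles in $D(z_Q,2r)$, and define
$$X_Q=\log\Big(1+\sum_j\prod_{l\ne j}\frac{4r}{|\zeta_j-\zeta_l|}\Big)\ge\log(1+k).$$
The Mecke formula and the Poisson generating functional [6] give $\mathbb Ee^{X_Q}\le C$.

The $X_Q$ split into boundedly many classes of independent variables. By Hölder's inequality, $\mathbb E\exp(c\sum_{Q\in\mathcal A}X_Q)\le C^{|\mathcal A|}$ for every family $\mathcal A$. There are at most $NC^k$ connected families of $k$ squares. As for greedy lattice animals [2], a union bound shows that, with probability $1-o(1)$,
$$\sum_{Q\in\mathcal A}X_Q\le C(|\mathcal A|+\log N)\quad\text{for all connected }\mathcal A. \tag{16}$$
Fix a sample with all these properties and with distinct centers.

*Step 2: a mean value inequality.* Let $e^{\phi(Q)}$ be the maximum of the mean of $|G|$ on $Q$ and the numbers $|\operatorname{Res}_\zeta G|/d_Q$, over primary poles $\zeta\in Q$.

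For ordinary $Q$, let $T$ be the sum of the principal parts at the secondary poles in $D(z_Q,2r)$. Let $d_Qe^{t_Q}$ be the sum of the moduli of their residues. The function
$$H=(G-T)\prod_j\frac{z-\zeta_j}{4r}$$
is holomorphic in that disc. Let $z'$ maximize $|H|$ on $\overline Q$. Partial fractions give
$$\phi(Q)\le C+X_Q+\max(\log|H(z')|,t_Q).$$

Let $p_Q(Q')$ be the fraction of the area of $D(z',r)$ that lies in $Q'$. Only boundedly many squares meet this disc. Subharmonicity of $\log|H|$, followed by concavity of the logarithm on each piece, gives
$$\phi(Q)\le C+X_Q+\sum_{Q'}p_Q(Q')\max(\phi(Q'),t_Q). \tag{17}$$

Now let $Q''$ range over the squares containing the primary poles, in the same half-plane, of the neurons that contribute to $T$. By Definition 2.1,
$$e^{t_Q}\le C\sum_{Q''}(d_Q/d_{Q''})^Ce^{\phi(Q'')+X_{Q''}}.$$
These squares lie in a column of width $O(d_Q)$, so $\sum(d_{Q''}/d_Q)^2\le C$. They also satisfy $d_Q/d_{Q''}\ge\sqrt\kappa$. If $T\ne0$, one of them, denoted $Q^\downarrow$, therefore satisfies
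$$t_Q\le\phi(Q^\downarrow)+X_{Q^\downarrow}+C\log(d_Q/d_{Q^\downarrow}). \tag{18}$$

For high $Q$, the same reasoning gives (18) with $\phi(Q)$ in place of $t_Q$ and with $d_{Q^\downarrow}\le2Y$. Indeed, on any kept square with $d_Q\ge Y$, the mean of $|w_j\psi_j^{(m)}|$ is at most $Cy_j^{-C}|\operatorname{Res}_{z_j}G|$. The constant term of $G$ is controlled by comparison with a fixed square having $Y\le d_Q\le2Y$.

*Step 3: the chain.* From an ordinary square $Q$, propose $Q'$ with probability $p_Q(Q')$. Move there if $\phi(Q')\ge t_Q$, and jump to $Q^\downarrow$ otherwise. From a high square, jump to $Q^\downarrow$. Stop at low squares.

Write $Q_0,Q_1,\dots$ for the chain, $\mathbf E$ for its expectation, and $\ell_i=1+|\log(d_{Q_i}/d_{Q_{i+1}})|$.

The function $V=\log d-\vartheta^2$ satisfies $|\nabla V|\le C/d$ and $-\Delta V\ge c/d^2$ on the kept squares. A proposed step changes $V(z_Q)$ by at most $C\theta$, with mean at most $-c\theta^2+C\theta^3<0$.

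A jump lowers $V$ by at least $\frac12\log(d_Q/d_{Q^\downarrow})$. For ordinary squares this follows from $\partial_y\vartheta^2\le0$ on the half-strip, and for high squares from $\vartheta(z_Q)^2\le1$. For small $\theta$, a jump thus lowers $V$ more than any proposed step does.

The increment $V_{i+1}-V_i$ therefore satisfies, for a small $s>0$,
$$\mathbf E[V_{i+1}-V_i\mid Q_i]\le-c\,\mathbf E[\ell_i\mid Q_i],\qquad \mathbf E[e^{s(V_{i+1}-V_i)}\mid Q_i]\le1-c .$$
The range of $V$ has length $O(\log N)$, so the first inequality gives $\mathbf E\sum\ell_i\le C\log N$. The second bounds the probability of a return after $i$ steps by $(1-c)^i$. Each square, once reached, is thus visited $O(1)$ times in expectation.

The visited squares lie in a connected family of at most $C\sum\ell_i$ squares. By (16), $\mathbf E\sum X_{Q_i}\le C\log N$. Iterating (17) and (18) now gives
$$\max_Q\phi(Q)\le\max_{Q\text{ low}}\phi(Q)+C\log N .$$

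*Step 4: conclusion.* Put $W=\max_{j\ge1}|w_j|$. Then $W\le N^C\max_Qe^{\phi(Q)}$, and $|v|\le N^C(W+\|v\|_1)$ on $\{d\le4h_0\}$. The argument for (14), applied at the points of the low squares, yields
$$W\le N^C\|v\|_1^\chi\,(W+\|v\|_1)^{1-\chi}.$$
Hence $W\le N^C\|v\|_1$, which proves Theorem 5.2. ∎
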